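# A SHORT PROOF THAT RESIDUAL CAPACITY INEQUALITIES ATTAIN THE LAGRANGIAN BOUND FOR TWO FACILITY NETWORK LOADING

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the network loading problem with integer demands and two facility types, of capacity 1 and of integer capacity $C$. Magnanti, Mirchandani and Vachani showed that the arc residual capacity inequalities, together with the capacity constraints and variable bounds, describe the convex hull of the Lagrangian subproblem obtained by dualizing flow conservation. Consequently, whenever the loading problem has an optimal solution, the linear program containing these inequalities gives exactly the Lagrangian bound.

We give a short constructive proof of both results. It rests on one elementary rule for splitting a flow vector into two. Applied once for each facility type, the rule expresses every point that satisfies the inequalities of an arc as a convex combination of at most four feasible points. The only outside result we use is linear programming duality, to pass from the convex hull to the bound.

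---

In this paper, we revisit a question about lower bounds in capacitated network design: when capacity is leased in units of two sizes, which cutting planes make the linear programming relaxation as strong as Lagrangian relaxation? Magnanti, Mirchandani and Vachani (1991), whom we cite as MMV, answered this question for a model of private telecommunications networks with integer demands and capacities. Their main result (their Theorem 8) is that the arc residual capacity inequalities, with upper bounds on the flows, give exactly the Lagrangian bound.

All the difficulty lies in the underlying convex hull description (their Theorem 7). MMV omit its proof and refer instead to a similar argument for a single facility type. We prove both theorems in full. The facet and complexity results of MMV play no part in the comparison of bounds, and we neither use nor reprove them.

Section 1 states the model and the two bounds. Section 2 discusses earlier work and illustrates our argument. Section 3 contains the proofs, and Section 4 concludes.

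## 1. Two Facility Loading Problem: Formulation and Bounds

Let $(N,A)$ be an undirected network and $K$ a finite set of commodities. Commodity $k$ must send $d_k$ units from its origin $O(k)$ to its destination $D(k)$. On arc $\{i,j\}$ we load $x_{ij}$ low capacity (LC) facilities, each of capacity 1 and cost $a_{ij}$, and $y_{ij}$ high capacity (HC) facilities, each of capacity $C$ and cost $b_{ij}$. The two facility loading problem is the following.

**TFLP:**

$$\text{minimize} \sum_{\{i,j\}\in A}(a_{ij}x_{ij}+b_{ij}y_{ij})$$

subject to:

$$\sum_{j} f^k_{ji}-\sum_{j} f^k_{ij}=\begin{cases}-d_k & \text{if } i=O(k)\\ d_k & \text{if } i=D(k)\\ 0&\text{otherwise}\end{cases}\qquad\text{for all } i\in N,\ k\in K, \tag{1}$$

$$\sum_{k\in K}(f^k_{ij}+f^k_{ji})\le x_{ij}+Cy_{ij}\qquad\text{for all }\{i,j\}\in A, \tag{2}$$

$$f\ge 0,\qquad x,y\ge 0\text{ and integer}. \tag{3}$$

We take $C$ and the demands $d_k$ to be positive integers. MMV make this assumption tacitly, for instance in the rounding step of their Proposition 3. Section 3.4 shows that the theorems can fail for fractional demands.

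Canceling flow around cycles shows that the optimal value is unchanged by the upper bounds

$$f^k_{ij}+f^k_{ji}\le d_k\qquad\text{for all }\{i,j\}\in A,\ k\in K. \tag{4}$$

For $L\subseteq K$, let $D_L=\sum_{k\in L}d_k$, $\mu_L=\lceil D_L/C\rceil$ and $r_L=D_L-C(\mu_L-1)$, so that $0<r_L\le C$. The *arc residual capacity inequalities* are

$$\sum_{k\in L}(f^k_{ij}+f^k_{ji})-x_{ij}-r_Ly_{ij}\le(\mu_L-1)(C-r_L)\qquad\text{for all }\{i,j\}\in A,\ L\subseteq K. \tag{5}$$

Write $z=(f,x,y)$, and abbreviate the objective as $cz$ and equations (1) as $Ez=e$. Let $F$ be the set defined by (2), (3) and (4); it is the feasible set of the Lagrangian subproblem that MMV call P(LAG). Let $P$ be the polyhedron defined by (2), (4), (5) and $z\ge0$. The two bounds are

$$Z_{\rm LPR}=\min\{cz: Ez=e,\ z\in P\},\qquad Z_{\rm LAG}=\max_v\ \min_{z\in F}\ \{cz+v(e-Ez)\}.$$

The first is the value of the linear program that MMV call P(LPR). In the second, MMV fix $v^k_{O(k)}=0$. This makes no difference, because adding a constant to all the multipliers of one commodity leaves $v(e-Ez)$ unchanged.

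## 2. Splitting a Fractional Solution: Motivation

Earlier work reaches the convex hull through its faces. Magnanti, Mirchandani and Vachani (1993) treat a single facility type. As we recall it, their proof takes an arbitrary objective function and shows, case by case, that all optimal solutions satisfy one of the listed inequalities as an equality.

Two later studies cover larger classes of sets with more than one integer variable. Dash, Günlük and Wolsey (2016) analyze the coefficients of facets of continuous knapsack sets, and reduce the case of two integer variables to sets with one continuous variable. Wolsey and Yaman (2016) allow any number of divisible capacities. They express the hull as an intersection of exponentially many simpler hulls, each described by partition inequalities. In a different direction, Frangioni and Gendron (2009) obtain the single facility Lagrangian bound from a 0-1 reformulation. Atamtürk and Günlük (2017) survey the area.

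We work directly with a fractional point, and we borrow three ideas. Splitting a point between the two neighboring values of an integer variable is the viewpoint of disjunctive programming (Balas, 1979). The commodity set $L$ in our proof is the one that Atamtürk and Rajan (2002) use to separate residual capacity inequalities in linear time. The passage from a convex hull to a Lagrangian bound is due to Geoffrion (1974).

Our contribution is the explicit splitting in Proposition 2, stated so that it rounds both design variables. We know of no earlier proof along these lines. Our account of the earlier proofs, however, rests on their abstracts, the survey and recollection, and not on a line by line comparison.

### An Example

Consider one arc with $C=24$ and two commodities of demand 30 each. The point with flows $(24,12)$, $x=0$ and $y=3/2$ satisfies (2), (4) and (5). We wish to write its flows as the average of a vector that fits on one HC facility and a vector that fits on two.

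Using $(24,12)$ for both vectors overloads the single facility. At the other extreme, we can make the second vector as large as the demands and nonnegativity allow. This gives $(18,0)$ and $(30,24)$, so the single facility has room to spare but the pair is overloaded. Between these two splittings lies one that fills the single facility exactly, namely $(20,4)$ and $(28,20)$. The capacity constraint then forces the second vector to fit as well.

The general proof is the same. The residual capacity inequalities are needed only to guarantee that the first vector fits at the extreme splitting.

## 3. Polyhedral Results

Each constraint of $F$ and of $P$ involves a single arc, so $F=\prod F_{ij}$ and $P=\prod P_{ij}$, with one factor for each arc. In Sections 3.1 to 3.3 we fix an arc $\{i,j\}$ and write

$$x=x_{ij},\qquad y=y_{ij},\qquad g_k=f^k_{ij}+f^k_{ji},\qquad g(L)=\sum_{k\in L}g_k .$$

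### 3.1 The arc residual capacity inequality

For a given $L$, put $q=\mu_L-1$ and $\lambda=y-q$. Since $r_L=D_L-Cq$, inequality (5) reads

$$g(L)-x\ \le\ Cq+\lambda r_L\ =\ (1-\lambda)\,Cq+\lambda D_L. \tag{6}$$

The following check is essentially that of MMV.

**Proposition 1.** *Every point of $F_{ij}$ satisfies (6).*

**Proof.** At such a point $\lambda$ is an integer. If $\lambda\ge1$, then $g(L)-x\le D_L=Cq+r_L\le Cq+\lambda r_L$. If $\lambda\le0$, then $g(L)-x\le Cy=Cq+\lambda C\le Cq+\lambda r_L$. ⊗

### 3.2 The splitting rule

Let $B=\{(g,x):0\le g\le d,\ x\ge0\}$. For $w=(g,x)$, let $h(w)=g(K)-x$.

**Proposition 2.** *Let $\alpha<\beta$ and $0<\lambda<1$. Suppose that $w=(g,x)\in B$ satisfies*

$$g(K)-x\le(1-\lambda)\alpha+\lambda\beta, \tag{7}$$

$$g(L)-x\le(1-\lambda)\alpha+\lambda D_L\qquad\text{for all } L\subseteq K \text{ with }\alpha<D_L<\beta. \tag{8}$$

*Then $w=(1-\lambda)w^0+\lambda w^1$ for some $w^0,w^1\in B$ with $h(w^0)\le\alpha$ and $h(w^1)\le\beta$.*

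**Proof.** If $h(w)\le\alpha$, take $w^0=w^1=w$. So assume that $h(w)>\alpha$.

Let $L=\{k:g_k>\lambda d_k\}$. The inequality in (8) holds for this set whatever the value of $D_L$: it follows from $g(L)-x\le D_L$ if $D_L\le\alpha$, and from (7) if $D_L\ge\beta$. Taking maxima and minima componentwise, define

$$u^0=\frac{\big(\max(g-\lambda d,\,0),\ x\big)}{1-\lambda},\qquad u^1=\frac{\big(\min(g,\,\lambda d),\ 0\big)}{\lambda}.$$

Both points lie in $B$, we have $w=(1-\lambda)u^0+\lambda u^1$, and

$$h(u^0)=\frac{g(L)-\lambda D_L-x}{1-\lambda}\ \le\ \alpha\ <\ h(w).$$

Set $w^s=(1-t)w+tu^s$ for $s=0,1$, choosing $t\in(0,1]$ so that $h(w^0)=\alpha$. Then $w^0,w^1\in B$ and $w=(1-\lambda)w^0+\lambda w^1$. Finally, (7) gives $\lambda h(w^1)=h(w)-(1-\lambda)\alpha\le\lambda\beta$. ⊗

### 3.3 The convex hull

We now obtain Theorem 7 of MMV by applying Proposition 2 to each facility type in turn.

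**Theorem 3.** *If $C$ and the demands are positive integers, then every point of $P_{ij}$ is a convex combination of at most four points of $F_{ij}$, and $P=\operatorname{Conv}(F)$.*

**Proof.** Call $(g,x,y)$ *admissible* if $(g,x)\in B$, $y\ge0$ and $g(K)-x\le Cy$. A point of $P_{ij}$ gives an admissible triple that satisfies (6) for every $L$.

*Step 1: HC facilities.* If $y$ is not an integer, write $y=q+\lambda$ with $q=\lfloor y\rfloor$. Apply Proposition 2 to $(g,x)$ with $\alpha=Cq$ and $\beta=C(q+1)$. Condition (7) is the capacity constraint. Condition (8) is (6), because $Cq<D_L<C(q+1)$ implies $\mu_L-1=q$. We obtain

$$(g,x,y)=(1-\lambda)(w^0,q)+\lambda(w^1,q+1),$$

and both triples on the right are admissible.

*Step 2: LC facilities.* Now let $(g,x,y)$ be any admissible triple with $y$ integer. If $x$ is not an integer, write $x=n+\lambda$ with $n=\lfloor x\rfloor$. Apply Proposition 2 to $(g,0)$ with $\alpha=n+Cy$ and $\beta=\alpha+1$. Condition (7) is again the capacity constraint. Condition (8) is vacuous, because the integer $D_L$ cannot lie strictly between consecutive integers. The last coordinates of $w^0$ and $w^1$ are nonnegative and average to zero, so $w^s=(g^s,0)$ for $s=0,1$. We obtain

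$$(g,x,y)=(1-\lambda)(g^0,n,y)+\lambda(g^1,n+1,y),$$

and both triples on the right are admissible.

*Step 3: Flow directions.* Steps 1 and 2 express the original triple as a convex combination, with positive weights, of at most four admissible triples $(g',x',y')$ with $x'$ and $y'$ integer. In each of them, divide $g'_k$ between the two directions of the arc in the original proportion $f^k_{ij}:f^k_{ji}$. (If $g_k=0$, then $g'_k=0$ and there is nothing to divide.) The resulting points lie in $F_{ij}$, and the same weights reproduce the original point.

Thus $P_{ij}\subseteq\operatorname{Conv}(F_{ij})$, and Proposition 1 gives the reverse inclusion. Since the convex hull of a product is the product of the convex hulls, $P=\operatorname{Conv}(F)$. ⊗

### 3.4 The Lagrangian bound

The next result is Theorem 8 of MMV.

**Theorem 4.** *Suppose that $C$ and the demands are positive integers and that the TFLP has an optimal solution. Then $Z_{\rm LPR}=Z_{\rm LAG}$. In particular, adding further valid inequalities to P(LPR), such as cutset or three-partition inequalities, gives a lower bound at least as large as $Z_{\rm LAG}$.*

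**Proof.** The TFLP has a solution satisfying (4), and by Proposition 1 this solution is feasible for P(LPR). The costs are nonnegative, since otherwise the TFLP would be unbounded. Hence $Z_{\rm LPR}$ is finite.

By linear programming duality (Schrijver, 1986), if $P$ is a polyhedron and $\min\{cz:Ez=e,\ z\in P\}$ is finite, then this minimum equals

$$\max_v\ \min_{z\in P}\ \{cz+v(e-Ez)\}.$$

By Theorem 3, $P=\operatorname{Conv}(F)$, so the inner minimum is unchanged when we replace $P$ by $F$. Therefore $Z_{\rm LPR}=Z_{\rm LAG}$. Adding constraints cannot lower the value of the linear program. ⊗

We close this section with three observations.

(i) MMV also consider an extended model that fixes certain flows on bridge arcs at zero. Both theorems remain true when these equations are added to $F$ and to $P$, because a flow that is zero in the given point is zero in every point of its decomposition.

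(ii) Proposition 1 and Steps 1 and 3 do not use the integrality of the data. They therefore describe the convex hull for arbitrary positive $C$ and $d_k$ when $x$ is continuous. Setting $x=0$ recovers the single facility theorem of Magnanti, Mirchandani and Vachani (1993).

(iii) When $x$ must be an integer, we cannot drop the assumption of integer demands. Take one arc and one commodity, with $d=1/2$, $C=24$, $a=1$ and $b=10$. Routing the demand with $x=1/2$ and $y=0$ is feasible for P(LPR), so $Z_{\rm LPR}\le1/2$. Every point of $F$ satisfies $2g\le x+y$, so the multipliers 0 at the origin and 2 at the destination give $Z_{\rm LAG}\ge1$.

## 4. Conclusions

For two facility network loading with integer demands and capacities, the convex hull theorem and the equality of the two bounds follow from one splitting rule. The hypotheses of that rule are the capacity and residual capacity inequalities for the HC facility, and the capacity inequality alone for the LC facility. The convex hull proof needs no analysis of objective functions, facets or extreme points, and no extended formulation. It also computes the decomposition on each arc, with at most three applications of the rule and $O(|K|)$ arithmetic operations.

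We leave one question open. Can repeated splitting give an equally short proof of the description of Wolsey and Yaman (2016) for three or more divisible capacities? The points produced by the first splitting would then have to satisfy condition (8) for the next facility, and that condition would no longer be vacuous.
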